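\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\hd}{\widehat{\delta}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\HS}{\mathrm{HS}}
\begin{document}

\title{\textbf{Randomly weighted test statistics for the equality of means of
two populations: normality in total variation and sharp limits on the
dimension}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Empirical phi-divergence tests for the difference $\delta$ of two means rest on
a normal approximation, which deteriorates with skewness and with dimension.
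This paper shows that randomization can remove almost all of its error. From
samples of sizes $m\leq n$ from two unknown populations in $\R^{k}$ with
nonsingular covariances, we construct a randomly weighted estimator $\hd$ and a
matrix $\hV$. Under the conditions below, $\hV$ is asymptotically equivalent to
the covariance of the difference of the sample means and, given $\hV$, the law
of $\hd$ is $\Nor(\delta,\hV)$ up to a vanishing mean error in total variation.
No density or Cram\'{e}r condition is needed. Uniformly over sub-Gaussian
populations with a fixed constant, or over log-concave populations, a reduction
with these properties exists if and only if $k=o(m)$. Uniformly over populations
with squared Mahalanobis norm at most $Kk$, for fixed $K\geq4$, it exists if and
only if $k\log k=o(m)$. In the latter class, if the covariance may be inflated
by a factor $1+15\eps$, $\eps\leq1/20$, the error is at most
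$C\eps^{-3}k\exp\{-\eps^{3}m/(1600Kk)\}$. The weights come from writing the
empirical likelihood factor $1+\lambda^{\top}x$ as a mixture of exponentials of
quadratic functions.
\end{abstract}

\bigskip

\noindent\textbf{AMS Subject Classification: }62G10, 62G15, 62H15, 62B15, 60F05.

\noindent\textbf{Keywords and phrases: }Behrens--Fisher problem, Empirical
likelihood, Growing dimension, Le Cam deficiency, Random weights, Total
variation.

\section{Introduction\label{sec1}}

Comparing two means is an elementary problem when the populations are normal and
their covariances are known. Most methods for the general case behave as if this
were so and appeal to the central limit theorem. Much of the theory of empirical
likelihood (Owen, 1988, 2001) aims at reducing the resulting error. For two
samples, Jing (1995) and Liu et al.\ (2008) obtained coverage error of order
$m^{-2}$ by a Bartlett correction, in fixed dimension and under moment and
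smoothness conditions. Balakrishnan, Mart\'{\i}n and Pardo (2016) embedded the
empirical likelihood ratio in the family of empirical phi-divergence statistics
$T_{\phi}$, obtained their chi-square limit in fixed dimension, and looked for
members with good coverage, width and power. In their simulations with lognormal
populations every interval undercovered, and the $z$-test, whose level was the
most accurate, had power below its size on one side of the hypothesis. This
raises a general question: how closely, and up to what dimension, can the
nonparametric two-sample problem be made to behave like the normal one without
loss of first-order efficiency?

Let $X_{1},\dots,X_{m}$ and $Y_{1},\dots,Y_{n}$ be independent random samples
from distributions $F$ and $G$ on $\R^{k}$, labelled so that $m\leq n$. The
means $\mu_{1},\mu_{2}$ and the nonsingular covariance matrices
$\Sigma_{1},\Sigma_{2}$ are unknown. Put
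\[
\delta=\mu_{2}-\mu_{1},\qquad
\Omega=\frac{\Sigma_{1}}{m}+\frac{\Sigma_{2}}{n},
\]
\[
\xi_{1}=\Sigma_{1}^{-1/2}(X_{1}-\mu_{1}),\qquad
\xi_{2}=\Sigma_{2}^{-1/2}(Y_{1}-\mu_{2}).
\]
We want confidence regions for $\delta$ and tests of
\begin{equation}
H_{0}\colon\delta=\delta_{0}\quad\text{against}\quad
H_{1}\colon\delta\neq\delta_{0}.\label{H}
\end{equation}
We write $|\cdot|$, $\Vert\cdot\Vert$ and $\Vert\cdot\Vert_{\HS}$ for the
Euclidean, operator and Hilbert--Schmidt norms, $\preceq$ for the order of
symmetric matrices, and $\TV(P,Q)=\sup_{D}|P(D)-Q(D)|$. Limits are taken as
$m\rightarrow\infty$, with $n$, $k$, $F$ and $G$ allowed to depend on $m$. The
ratio $n/m$ may be arbitrarily large.

Consider a possibly randomized pair of statistics $(\hd,\hV)$, with $\hV$
positive definite, and let
\begin{equation}
\Delta=\TV\left(\mathrm{law}\big(\hV,\ \hV^{-1/2}(\hd-\delta)\big),\
\mathrm{law}(\hV)\otimes\Nor(0,I)\right).\label{Delta}
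\end{equation}
On a suitable probability space, and outside an event of probability $\Delta$,
we have $\hd=\delta+\hV^{1/2}g$ with $g$ standard normal and independent of
$\hV$. Hence any procedure designed for a normal mean with known covariance may
be applied to $(\hd,\hV)$, and its error probabilities change by at most
$\Delta$. This covers chi-square tests, simultaneous intervals, multiple tests
and inference after selection alike. We say that a sequence of classes of pairs
$(F,G)$ admits an \emph{efficient normal reduction} if there are statistics
$(\hd,\hV)$ and numbers $\eta_{m}\rightarrow0$ such that
\begin{equation}
\sup_{(F,G)}\left\{\Delta+\Pr\big(\hV\npreceq(1+\eta_{m})\Omega\big)\right\}
\longrightarrow0.\label{eff}
\end{equation}

The difference of the sample means does not give such a reduction. It may be
discrete, and even for well-behaved continuous populations a sample mean can be
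asymptotically singular with respect to the normal law once $k\gg m^{2/3}$
(Jiang and Li, 2015; Bubeck et al., 2016). Central limit theorems that reach
higher dimensions for general populations restrict the sets, for instance to
rectangles (Chernozhukov et al., 2017) or balls (Fang and Koike, 2024), or use a
transport distance (Zhai, 2018; Eldan et al., 2020). For the one-sample
empirical likelihood ratio itself, Hjort et al.\ (2009) and Chen et al.\ (2009)
reached at best $k=o(m^{1/2})$, and Shen (2026) reached
$k=o\{(m/\log m)^{2/3}\}$ under sub-Gaussian and other regularity conditions. In
dimension one, Hall and Jing (1995) studied uniform bounds on coverage error.
Efficient conservative intervals are known when the support or a moment has a
known bound (Romano and Wolf, 2000; Ming et al., 2026; Ramdas and
Martinez-Taboada, 2026).

Closest in aim to this paper are the comparisons of experiments of Carter
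(2002), whose bound on the Le Cam distance between multinomial and normal
experiments has order $k\log k/\sqrt{m}$, and of Lou et al.\ (2024), who use
signed kernels to turn certain location models with known noise law into normal
ones. Here the populations are unknown and the coordinates may depend on each
other in any way. On the other hand, our reduction goes in one direction only,
and it allows the small inflation of the covariance in (\ref{eff}).

Section \ref{sec2} constructs the reduction and bounds its error. Section
\ref{sec3} determines exactly the growth of $k$ under which an efficient normal
reduction exists, for three standard classes of populations. Examples are given
in Section \ref{sec4}, and dependent observations are treated in Section
\ref{sec5}. The proofs are collected in the Appendix.

\section{Randomly weighted test statistics\label{sec2}}

The statistics $T_{\phi}$ are functions of the factors $1+\lambda^{\top}x$ in
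the denominators of the empirical likelihood weights, where $x$ is a centred
observation and $\lambda$ is a Lagrange multiplier. The expectation of such a
factor depends on the population only through its mean. We exploit this by
writing $1+y$ as a mixture of the functions $\exp(ay-ty^{2}/2)$.

Fix $0<\eps\leq1/20$ and an integer $q\geq1$, and put
\[
b=1+\eps,\qquad c=\frac{\eps}{1+\eps},\qquad s=\frac{c^{2}}{16q},\qquad
\kappa=\eps s,
\]
\[
w(t)=\frac{b^{2}}{\sqrt{2\pi}}\,t^{-5/2}
\exp\left\{-\frac{(b-ct)^{2}}{2t}\right\},\quad t>0.
\]
This is a generalized inverse Gaussian density (J{\o}rgensen, 1982). Let $B$ be
the random variable whose $q$ values and their probabilities are the nodes and
weights of the Gauss quadrature rule for $w$. Thus $B$ and $w$ have the same
moments up to order $2q-1$ (Szeg\H{o}, 1975, Section 3.4). Let $A=b-cB$.
Finally, define the Hermite polynomials $H_{l}$ by
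$\exp(ay-ty^{2}/2)=\sum_{l\geq0}H_{l}(a,t)y^{l}/l!$, and let $h_{l}=EH_{l}(A,B)$.

\begin{lemma}
\label{Lem}For every $y\geq-c$,
\begin{equation}
\int_{0}^{\infty}\exp\{(b-ct)y-ty^{2}/2\}\,w(t)\,dt=1+y.\label{id}
\end{equation}
Moreover $h_{0}=h_{1}=1$, $h_{l}=0$ for $2\leq l<2q$, and
\begin{equation}
EB=b,\qquad Ee^{c^{2}B/2}\leq\frac{e^{\eps}}{b},\qquad
0<B\leq\frac{1}{2s},\qquad
\sum_{l\geq0}\frac{h_{l}^{2}s^{l}}{l!}\leq2e^{4q}.\label{wts}
\end{equation}
\end{lemma}

\begin{proof}
See Appendix \ref{Ap1}.
\end{proof}

Let $x_{1},x_{2},\dots$ be the points of a Poisson process on $\R^{k}$ with
finite intensity measure $\Lambda$, and put $\theta=\int x\,\Lambda(dx)$. Take
copies $(A_{j},B_{j})$ of $(A,B)$ and a standard normal vector $g$, independent
of each other and of the process, and set
\begin{equation}
W=I-\sum_{j}B_{j}x_{j}x_{j}^{\top},\qquad
Z=\sum_{j}A_{j}x_{j}+W^{1/2}g.\label{Z}
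\end{equation}
On the event $\{W\nsucceq\eps I\}$ the vector $Z$ may be defined in any way. If
$B$ had the density $w$, and if the sign of $W$ and the restriction $y\geq-c$
could be ignored, then (\ref{id}) would give
\[
Ee^{\lambda^{\top}Z}=e^{|\lambda|^{2}/2}\,E\prod_{j}(1+\lambda^{\top}x_{j})
=e^{|\lambda|^{2}/2+\lambda^{\top}\theta},
\]
so that $Z$ would be $\Nor(\theta,I)$ for every $\Lambda$. This calculation is
only a motivation. The rigorous statement is the following, in which no constant
depends on $k$. Write
\[
M_{q}(\Lambda)=\left\{\iint(x^{\top}x^{\prime})^{2q}\Lambda(dx)
\Lambda(dx^{\prime})\right\}^{1/2}
=\left\Vert\int x^{\otimes2q}\Lambda(dx)\right\Vert_{\HS}.
\]

\begin{theorem}
\label{Th1}If $\Lambda$ is supported on $\{|x|^{2}\leq\kappa\}$, then
\[
\TV\big(\mathrm{law}(Z),\Nor(\theta,I)\big)\leq
\Pr(W\nsucceq\eps I)+(e^{2}/\kappa)^{q}M_{q}(\Lambda).
\]
\end{theorem}

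\begin{proof}
See Appendix \ref{Ap2}.
\end{proof}

We now define the statistics for the two-sample problem.

\begin{description}
\item[Step 1.] From the first $m_{0}=\lceil\eps m\rceil$ and
$n_{0}=\lceil\eps n\rceil$ observations compute the means
$\overline{X}_{0},\overline{Y}_{0}$ and the covariance matrices $S_{1},S_{2}$,
with divisors $m_{0},n_{0}$. With $m^{\prime}=(1-3\eps)m$ and
$n^{\prime}=(1-3\eps)n$, put
\[
\hV=(1+8\eps)\left(\frac{S_{1}}{m^{\prime}}+\frac{S_{2}}{n^{\prime}}\right).
\]

\item[Step 2.] Draw independent Poisson variables $N_{1},N_{2}$ with means
$m^{\prime},n^{\prime}$. Let $u_{1},\dots,u_{N_{1}+N_{2}}$ be the vectors
\[
-\frac{X_{m_{0}+i}-\overline{X}_{0}}{m^{\prime}},\quad1\leq i\leq N_{1},
\qquad
\frac{Y_{n_{0}+i}-\overline{Y}_{0}}{n^{\prime}},\quad1\leq i\leq N_{2}.
\]

\item[Step 3.] Draw the weights $(A_{j},B_{j})$ and the normal vector $g$, and
put
\begin{equation}
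\hd=\overline{Y}_{0}-\overline{X}_{0}+\sum_{j}A_{j}u_{j}
+\Big(\hV-\sum_{j}B_{j}u_{j}u_{j}^{\top}\Big)^{1/2}g.\label{hd}
\end{equation}
\end{description}

A singular $\hV$ is replaced by $I$. If Step 2 asks for more observations than
there are, or if the matrix in (\ref{hd}) is not positive definite, we put
$\hd=\overline{Y}-\overline{X}$. The test statistic for (\ref{H}) is
\[
T^{\ast}(\delta_{0})=(\hd-\delta_{0})^{\top}\hV^{-1}(\hd-\delta_{0}).
\]
We measure the total error of the construction by
\[
\mathcal{E}=\Delta+1-\Pr\big(\Omega\preceq\hV\preceq(1+15\eps)\Omega\big),
\]
and the tails of the populations by the Lindeberg function
\[
L(r)=E\big[|\xi_{1}|^{2};\,|\xi_{1}|^{2}>rm\big]
+E\big[|\xi_{2}|^{2};\,|\xi_{2}|^{2}>rn\big].
\]

\begin{theorem}
\label{Th2}There is an absolute constant $C$ such that, for all $k$, $m\leq n$,
$F$, $G$, $0<\eps\leq1/20$ and $q\geq1$,
\[
\mathcal{E}\leq C\left\{\eps^{-3}k\,e^{-q/2}+\frac{L(r)}{r}\right\},
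\qquad r=\frac{\eps^{3}}{800q}.
\]
In particular, if $|\xi_{1}|^{2}\leq Kk$ and $|\xi_{2}|^{2}\leq Kk$ almost
surely, and $q=\max\{1,\lfloor\eps^{3}m/(800Kk)\rfloor\}$, then
\begin{equation}
\mathcal{E}\leq C\eps^{-3}k\exp\left(-\frac{\eps^{3}m}{1600Kk}\right).
\label{exp}
\end{equation}
\end{theorem}

\begin{proof}
See Appendix \ref{Ap3}.
\end{proof}

Theorem \ref{Th2} needs $q$ to be at least of order $\log k$. When the
one-dimensional marginals have bounded kurtosis, two-valued weights suffice and
the logarithm disappears.

\begin{theorem}
\label{Th3}Suppose that $k=o(m)$, that $L(r)\rightarrow0$ for every $r>0$, and
that $E(u^{\top}\xi_{l})^{4}\leq K$ for $l=1,2$, all unit vectors $u$ and a
fixed $K$. Then $\mathcal{E}\rightarrow0$ for $q=2$ and every fixed
$0<\eps\leq1/20$, and hence also if $\eps\rightarrow0$ slowly enough.
\end{theorem}

\begin{proof}
See Appendix \ref{Ap4}.
\end{proof}

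Let $\chi_{k,\alpha}^{2}$ be the upper $\alpha$ point of $\chi_{k}^{2}$. Let
$\beta(D)$ be the probability that a $\chi_{k}^{2}$ variable with noncentrality
$D$ exceeds it. For $D=(\delta-\delta_{0})^{\top}\Omega^{-1}(\delta-\delta_{0})$
this is the power of the usual test for normal populations with known
covariances.

\begin{corollary}
\label{Cor}Under $H_{0}$ the law of $T^{\ast}(\delta_{0})$ is within
$\mathcal{E}$ of $\chi_{k}^{2}$ in total variation. For every $\alpha$, the
ellipsoid $\{\delta_{0}:T^{\ast}(\delta_{0})\leq\chi_{k,\alpha}^{2}\}$ has
coverage within $\mathcal{E}$ of $1-\alpha$, and for every $\delta_{0}$,
\[
\beta\left(\frac{D}{1+15\eps}\right)-\mathcal{E}\leq
\Pr\big(T^{\ast}(\delta_{0})>\chi_{k,\alpha}^{2}\big)\leq\beta(D)+\mathcal{E}.
\]
In particular, the power is never less than $\alpha-\mathcal{E}$.
\end{corollary}

\begin{proof}
Under the product law in (\ref{Delta}) and given $\hV$, the statistic is
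$\chi_{k}^{2}$ with noncentrality
$(\delta-\delta_{0})^{\top}\hV^{-1}(\delta-\delta_{0})$. This lies between
$D/(1+15\eps)$ and $D$ when $\Omega\preceq\hV\preceq(1+15\eps)\Omega$, and
$\beta$ is increasing.
\end{proof}

\begin{remark}
\rm For $q=2$ the weights are explicit. The variable $A$ takes the values
$b(-1\pm\sqrt{1+4\eps})/(2\eps)$, with probabilities determined by $EA=1$, and
$B=A^{2}$. Then $EA^{2}=1+\eps$ and $EA^{3}=0$. Most observations receive a
weight close to one. A fraction of about $\eps^{3}$ receive a weight of about
$-1/\eps$, which cancels the skewness at little cost in variance.
\end{remark}

\begin{remark}
\rm If a matrix $\Omega_{0}\succeq\Omega$ is known, add to $\hd$ a centred
normal vector with covariance $(1+15\eps)\Omega_{0}-\hV$ whenever this matrix is
positive semidefinite. The result is within $\mathcal{E}$ of
$\Nor(\delta,(1+15\eps)\Omega_{0})$. Thus the supremum of $\mathcal{E}$ over a
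class of populations bounds the Le Cam deficiency of the two-sample experiment
with respect to this normal shift experiment.
\end{remark}

\begin{remark}
\rm Several ingredients have a history. Random weights with prescribed moments
are used in the wild bootstrap (Mammen, 1993), there to imitate the skewness.
Products of linear factors replace exponentials in McLeish (1974). Completing a
conditional variance is a standard device in martingale limit theory
(Bolthausen, 1982; Eldan et al., 2020). Subtracting an estimated covariance from
injected normal noise, which corresponds to $A=B=1$ in (\ref{Z}), appears in
stochastic gradient sampling (Vollmer et al., 2016; Das et al., 2023). The proof
of Theorem \ref{Th1} is a replacement argument with a chi-square estimate at
each step, as in Zhai (2018). The integral (\ref{id}) is classical. What is new
here is its use to choose the two weights jointly, so that any prescribed number
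of cumulants is cancelled in every dimension at a variance cost of $1+\eps$.
\end{remark}

\section{Sharp limits on the dimension\label{sec3}}

Let $\mathcal{S}_{K}$ be the class of pairs $(F,G)$ with
$E\exp(u^{\top}\xi_{l})\leq\exp(K|u|^{2}/2)$ for all $u$ and $l=1,2$. Let
$\mathcal{C}$ be the class of pairs of log-concave distributions. Let
$\mathcal{B}_{K}$ be the class of pairs with $|\xi_{l}|^{2}\leq Kk$ almost
surely for $l=1,2$. Since $E|\xi_{l}|^{2}=k$, the last condition bounds the
squared Mahalanobis norm by $K$ times its mean.

\begin{theorem}
\label{Th4}Let $m\rightarrow\infty$, $n\geq m$, and let $K$ be fixed.

\begin{description}
\item[i)] Each of the classes $\mathcal{S}_{K}$, $K\geq1$, and $\mathcal{C}$
admits an efficient normal reduction if and only if $k=o(m)$. This condition is
necessary even for the class of normal populations.

\item[ii)] The class $\mathcal{B}_{K}$, $K\geq4$, admits an efficient normal
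reduction if and only if $k\log k=o(m)$.
\end{description}

Whenever a reduction exists in these cases, Steps 1--3 provide one for suitable
$\eps$ and $q$.
\end{theorem}

\begin{proof}
See Appendix \ref{Ap5}.
\end{proof}

By part i), the range of dimensions for arbitrary sub-Gaussian populations is
the same as for normal populations with unknown covariances. Part ii) shows that
the logarithm required by (\ref{exp}) cannot be avoided by any procedure. It
also shows that the kurtosis condition of Theorem \ref{Th3} cannot be dropped,
because $L(r)=0$ eventually on $\mathcal{B}_{K}$ when $k=o(m)$. The necessity
statements concern the full reduction (\ref{eff}). A single test statistic can
sometimes be calibrated in much higher dimension; see Chen and Qin (2010).

\section{Examples\label{sec4}}

The examples below are theoretical. The constants in Theorem \ref{Th2} have not
been optimized, and no claim is made about sample sizes as small as those
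simulated by Balakrishnan et al.\ (2016).

\begin{description}
\item[Lognormal populations.] Let $k$ be fixed and let $F$ and $G$ be fixed
distributions with all moments finite, such as the lognormal pair in those
simulations. Take $\eps=\min(1/20,1/\log m)$ and $q=\lceil\log^{2}m\rceil$.
Since $L(r)=O\{(rm)^{-a}\}$ for every $a$, Theorem \ref{Th2} gives
$\mathcal{E}=O(m^{-a})$ for every $a$. By Corollary \ref{Cor}, the coverage
error, and any shortfall of the power below $\alpha$, are smaller than every
power of $m$. For $k=1$ the width of the interval is asymptotically that of the
$z$-interval.

\item[Multinomial populations.] Let each observation record one of $k+1$
categories by means of $k$ indicators. An observation in a category of
probability $p_{j}$ has $|\xi_{l}|^{2}=1/p_{j}-1$. If all the probabilities are
at least $1/(Kk)$, then (\ref{exp}) applies. The difference of the two
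probability vectors can therefore be treated as a normal mean as soon as the
expected counts are of larger order than $\log(2k)$.

\item[Covariance matrices.] Let each observation be $UU^{\top}$, where $U$ is a
centred nondegenerate normal vector in $\R^{d}$. Then $\delta$ is a difference
of covariance matrices and $k=d(d+1)/2$. Up to an isometry,
$\xi_{l}=(gg^{\top}-I)/\sqrt{2}$ with $g$ standard normal. Its marginals have
bounded kurtosis and $|\xi_{l}|^{2}\leq|g|^{4}+d$, so Theorem \ref{Th3} applies
when $d^{2}=o(m)$. By contrast, if $m=o(d^{3})$ the total variation distance
between the Wishart matrix $\overline{X}$ and its normal approximation tends to
one (Bubeck et al., 2016).
\end{description}

\section{Further extensions\label{sec5}}

The Poisson sample sizes serve to make the unknown mean act as an exact
translation. For centred observations they are not needed, and neither are
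independence and identical distribution.

\begin{theorem}
\label{Th5}Let $x_{1},\dots,x_{N}$ be martingale differences in $\R^{k}$ with
$|x_{j}|^{2}\leq\kappa$, and let $\Lambda_{j}$ be the conditional law of $x_{j}$
given $x_{1},\dots,x_{j-1}$. Define $W$ and $Z$ by (\ref{Z}), with the weights
and $g$ independent of the $x_{j}$. Then
\[
\TV\big(\mathrm{law}(Z),\Nor(0,I)\big)\leq\Pr(W\nsucceq\eps I)
+(e^{2}/\kappa)^{q}\sum_{j=1}^{N}EM_{q}(\Lambda_{j}).
\]
\end{theorem}

\begin{proof}
See Appendix \ref{Ap2}.
\end{proof}

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{Lem}\label{Ap1}}

For $v\geq0$, the mean of $1/t$ under the inverse Gaussian density
$b(2\pi t^{3})^{-1/2}\exp\{-(b-vt)^{2}/(2t)\}$ is $v/b+1/b^{2}$. Since
\[
(b-ct)y-\frac{ty^{2}}{2}-\frac{(b-ct)^{2}}{2t}=-\frac{\{b-(c+y)t\}^{2}}{2t},
\]
the left side of (\ref{id}) equals $c+y+1/b=1+y$. The cases $y=0$ and $y=-c$
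give $\int w=1$ and $\int e^{c^{2}t/2}w=(1-c)e^{bc}=e^{\eps}/b$.

This exponential moment allows us to differentiate (\ref{id}) at $y=0$. Hence
$\int H_{l}(b-ct,t)w(t)dt$ is $1$ for $l\leq1$ and $0$ for $l\geq2$. As
$H_{l}(b-ct,t)$ is a polynomial in $t$ of degree at most $l$, the stated values
of $h_{l}$ follow. From $EA=h_{1}=1$ we get $EB=(b-1)/c=b$. A Gauss rule does
not overestimate the integral of a function whose derivative of order $2q$ is
nonnegative, because the Hermite interpolant at the nodes lies below the
function. This gives the bound on $Ee^{c^{2}B/2}$.

Let $P_{j}$ be the orthonormal polynomials of $w$. The values of $B$ are the
eigenvalues of the positive definite tridiagonal matrix
$J=(\int tP_{i}P_{j}w)_{0\leq i,j<q}$. With $Q=\mathrm{diag}((-1)^{j})$ we have
$J\preceq J+QJQ=2\,\mathrm{diag}(J)$, so it is enough to bound the diagonal.
Write $\langle f\rangle=\int fP_{j}^{2}w$, and note that
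\[
\frac{w^{\prime}}{w}=-\frac{5}{2t}+\frac{b^{2}}{2t^{2}}-\frac{c^{2}}{2},\qquad
\int P_{j}^{\prime}P_{j}w=0,\qquad\int tP_{j}^{\prime}P_{j}w=j.
\]
The identities $\int(P_{j}^{2}w)^{\prime}=0$ and $\int(tP_{j}^{2}w)^{\prime}=0$
become
\[
b^{2}\langle t^{-2}\rangle=5\langle t^{-1}\rangle+c^{2},\qquad
c^{2}\langle t\rangle=4j-3+b^{2}\langle t^{-1}\rangle.
\]
By the first and Jensen's inequality, $z=b^{2}\langle t^{-1}\rangle$ satisfies
$z^{2}\leq5z+\eps^{2}$, so $z\leq6$. The second then gives
$c^{2}\langle t\rangle\leq4j+3\leq4q$. Therefore $0<B\leq8q/c^{2}=1/(2s)$.

It follows that $|A|\leq8q/c$, so that $sA^{2}\leq4q$. By Mehler's formula,
\begin{equation}
\sum_{l\geq0}\frac{H_{l}(A,B)^{2}s^{l}}{l!}
=\frac{1}{\sqrt{1-s^{2}B^{2}}}\exp\left(\frac{sA^{2}}{1+sB}\right)
\leq2e^{4q}.\label{Meh}
\end{equation}
Jensen's inequality now gives the last bound in (\ref{wts}).

\subsection{Proof of Theorems \ref{Th1} and \ref{Th5}\label{Ap2}}

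Let $\gamma_{U}$ be the density of $\Nor(0,U)$. If $U\succeq\eps I$ and
$|x|^{2}\leq\kappa$, then $B|x|^{2}\leq\eps/2$, and so
$U-Bxx^{\top}\succeq(\eps/2)I$. For such $U$ define
\[
D_{U}(z)=\int\left\{E\gamma_{U-Bxx^{\top}}(z-Ax)-\gamma_{U}(z)
+x^{\top}\nabla\gamma_{U}(z)\right\}\Lambda(dx).
\]
We first show that, for every measurable $f$ with values in $[0,1]$,
\begin{equation}
\left|\int fD_{U}\right|\leq(e^{2}/\kappa)^{q}M_{q}(\Lambda).\label{step}
\end{equation}

Put $v=U^{-1/2}x$, so that $|v|^{2}\leq s$. The polynomials
$p_{l,v}(z)=H_{l}(v^{\top}z,|v|^{2})$ satisfy
\[
Ep_{l,v}(g)p_{l^{\prime},v^{\prime}}(g)=1_{\{l=l^{\prime}\}}\,l!\,
(v^{\top}v^{\prime})^{l},\qquad
Ee^{\lambda^{\top}g}p_{l,v}(g)=e^{|\lambda|^{2}/2}(\lambda^{\top}v)^{l},
\]
as their generating function shows. By (\ref{Meh}), for each value of $(A,B)$
the series $\sum_{l}H_{l}(A,B)p_{l,v}/l!$ converges in $L^{2}(\gamma_{I})$,
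uniformly over $|v|^{2}\leq s$. Its product with $\gamma_{I}$ has Laplace
transform
\[
\exp\{|\lambda|^{2}/2+A\lambda^{\top}v-B(\lambda^{\top}v)^{2}/2\}.
\]
The series is therefore the density of $\Nor(Av,I-Bvv^{\top})$ with respect to
$\Nor(0,I)$.

Now take the expectation over $(A,B)$. The terms $l=0,1$ give $1+v^{\top}z$,
which cancels the last two terms in the definition of $D_{U}$. The terms
$2\leq l<2q$ vanish by Lemma \ref{Lem}. Thus
\[
\frac{D_{U}(U^{1/2}z)}{\gamma_{U}(U^{1/2}z)}
=\sum_{l\geq2q}\frac{h_{l}}{l!}\int p_{l,v}(z)\,\Lambda(dx).
\]
By the Cauchy--Schwarz inequality, the bound $|v^{\top}v^{\prime}|\leq s$ and
(\ref{wts}),
\begin{align*}
\left(\int|D_{U}|\right)^{2}
&\leq\sum_{l\geq2q}\frac{h_{l}^{2}}{l!}\iint(v^{\top}v^{\prime})^{l}
\Lambda(dx)\Lambda(dx^{\prime})\\
&\leq2e^{4q}s^{-2q}\iint(v^{\top}v^{\prime})^{2q}\Lambda(dx)\Lambda(dx^{\prime}).
\end{align*}
The last double integral equals
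$\Vert(U^{-1/2})^{\otimes2q}\int x^{\otimes2q}\Lambda(dx)\Vert_{\HS}^{2}$, which
is at most $\eps^{-2q}M_{q}(\Lambda)^{2}$. Since $\int D_{U}=0$, we have
$|\int fD_{U}|\leq\frac{1}{2}\int|D_{U}|$, and (\ref{step}) follows.

To prove Theorem \ref{Th1}, give the points independent uniform arrival times in
$[0,1]$. Let $a_{t}=\sum A_{j}x_{j}$ and $W_{t}=I-\sum B_{j}x_{j}x_{j}^{\top}$,
the sums running over the points that have arrived by time $t$. This is a Markov
jump process with finite jump rate. Let $\sigma$ be the first time at which
$W_{t}\nsucceq\eps I$, with $\sigma=1$ if there is none. Then
$W_{\sigma}\succeq(\eps/2)I$. For measurable $f$ with values in $[0,1]$ put
\[
\Psi(t,a,U)=\int f(z)\,\gamma_{U}\big(z-a-(1-t)\theta\big)\,dz.
\]
On $\{U\succeq(\eps/2)I\}$ this function and its derivative in $t$ are bounded.
Because $\theta=\int x\,\Lambda(dx)$, Dynkin's formula reads
\[
E\Psi(\sigma,a_{\sigma},W_{\sigma})-\Psi(0,0,I)
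=E\int_{0}^{\sigma}\!\!\int f\big(z+a_{t}+(1-t)\theta\big)D_{W_{t}}(z)\,dz\,dt.
\]
By (\ref{step}), the right side is at most $(e^{2}/\kappa)^{q}M_{q}(\Lambda)$ in
absolute value. Now $\Psi(0,0,I)=Ef(\theta+g)$. Since $W_{t}$ decreases, on the
event $\{W\succeq\eps I\}$ we have $\sigma=1$, and there
$\Psi(\sigma,a_{\sigma},W_{\sigma})$ is the conditional mean of $f(Z)$ given the
points and weights. Hence
\[
|Ef(Z)-E\Psi(\sigma,a_{\sigma},W_{\sigma})|\leq\Pr(W\nsucceq\eps I),
\]
and Theorem \ref{Th1} follows.

For Theorem \ref{Th5} take $\theta=0$, so that $\Psi$ does not depend on $t$.
Let $a_{j}$ and $W_{j}$ be formed from the first $j$ points, and stop at the
first $j$ with $W_{j}\nsucceq\eps I$, or at $N$. Since
$\int x\,\Lambda_{j}(dx)=0$, the conditional mean of the $j$th increment of
$\Psi$, if we have not yet stopped, is $\int f(z+a_{j-1})D_{W_{j-1}}(z)dz$ with
$\Lambda_{j}$ in place of $\Lambda$. Apply (\ref{step}), sum over $j$, and
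conclude as before.

\subsection{Proof of Theorem \ref{Th2}\label{Ap3}}

We may assume that $L(r)\leq r$, since $\mathcal{E}\leq2$. Then
$k=E|\xi_{1}|^{2}\leq rm+r$, and so
\begin{equation}
rn\geq rm\geq0.99,\qquad\eps^{3}m\geq790q,\qquad2e^{3}r\leq\kappa.\label{num}
\end{equation}
The last inequality holds because $\kappa=\eps^{3}/(16b^{2}q)$ and $b\leq1.05$.

\medskip\noindent\emph{Conditioning on Step 1.}
Put $d_{1}=\Sigma_{1}^{-1/2}(\overline{X}_{0}-\mu_{1})$ and
$d_{2}=\Sigma_{2}^{-1/2}(\overline{Y}_{0}-\mu_{2})$. Let $\mathcal{G}$ be the
event that
\[
(1-\eps)\Sigma_{l}\preceq S_{l}\preceq(1+\eps)\Sigma_{l}\quad\text{and}\quad
|d_{l}|^{2}\leq\eps,\qquad l=1,2.
\]
Since $\eps\leq1/20$, on $\mathcal{G}$ we have
\[
\Omega\preceq\frac{\Sigma_{1}}{m^{\prime}}+\frac{\Sigma_{2}}{n^{\prime}}
\preceq\hV\preceq(1+15\eps)\Omega.
\]
Condition on an outcome of Step 1 in $\mathcal{G}$, and extend both samples to
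infinite sequences. As $m-m_{0}\geq m^{\prime}+\eps m$, and likewise for $n$,
Bernstein's inequality for Poisson variables shows that the extension is used
with probability at most $2e^{-\eps^{2}m/2}$.

The vectors $x_{j}=\hV^{-1/2}u_{j}$ now form a Poisson process. Its intensity
$\Lambda$ satisfies
$\theta=\hV^{-1/2}(\delta-\overline{Y}_{0}+\overline{X}_{0})$ and
\begin{equation}
\int xx^{\top}\Lambda(dx)\preceq\frac{1+\eps}{(1-\eps)(1+8\eps)}\,I
\preceq(1-4\eps)I.\label{var}
\end{equation}
If the extension is not used and $W\succeq\eps I$, then
$\hV^{-1/2}(\hd-\delta)=Z-\theta$ with $Z$ as in (\ref{Z}). Here $g$ is replaced
by an orthogonal transform of it, which is again standard normal given the
points and weights.

A point coming from the first sample has the form
\begin{equation}
x=R_{1}(\xi-d_{1})/\sqrt{m^{\prime}},\qquad
R_{1}=-\hV^{-1/2}\Sigma_{1}^{1/2}/\sqrt{m^{\prime}},\qquad
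\Vert R_{1}\Vert\leq1,\label{form}
\end{equation}
where $\xi$ is a copy of $\xi_{1}$. Call it small if $|\xi|^{2}\leq rm$ and
large otherwise. Do the same in the second sample, with $rn$. Let
$\Lambda^{\circ}$, $\theta^{\circ}$ and $W^{\circ}$ be formed from the small
points alone. By (\ref{num}) and (\ref{form}), small points satisfy
$|x|^{2}\leq2r\leq\kappa$. The expected number of large points is at most
$L(r)/r$. For a large point $|\xi-d_{l}|\leq2|\xi|$, and so
\[
|\theta-\theta^{\circ}|\leq2\sqrt{m}\,E\big[|\xi_{1}|;|\xi_{1}|^{2}>rm\big]
+2\sqrt{n}\,E\big[|\xi_{2}|;|\xi_{2}|^{2}>rn\big]\leq\frac{2L(r)}{\sqrt{r}}.
\]
Also
$\TV(\Nor(\theta,I),\Nor(\theta^{\circ},I))\leq|\theta-\theta^{\circ}|/2$.
Apply Theorem \ref{Th1} to the small points and average over Step 1, which
determines $\hV$. We obtain
\begin{align}
\mathcal{E}\leq{}&2\Pr(\mathcal{G}^{c})+2e^{-\eps^{2}m/2}+\frac{2L(r)}{r}
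\nonumber\\
&+\Pr(\mathcal{G},\,W^{\circ}\nsucceq\eps I)
+(e^{2}/\kappa)^{q}\sup_{\mathcal{G}}M_{q}(\Lambda^{\circ}).\label{basic}
\end{align}
By (\ref{num}) the second term is at most $2e^{-q}$. Three terms remain to be
bounded.

\medskip\noindent\emph{The moment term.}
By (\ref{var}),
$\iint(x^{\top}x^{\prime})^{2}\Lambda(dx)\Lambda(dx^{\prime})\leq k$. Hence
$M_{q}(\Lambda^{\circ})\leq(2r)^{q-1}\sqrt{k}$, and (\ref{num}) gives
\[
(e^{2}/\kappa)^{q}M_{q}(\Lambda^{\circ})\leq\frac{e^{-q}\sqrt{k}}{2r}
=400\,\eps^{-3}qe^{-q}\sqrt{k}\leq400\,\eps^{-3}k\,e^{-q/2}.
\]

\medskip\noindent\emph{Positivity of $W^{\circ}$.}
Put $\vartheta=c^{2}/(4r)$, so that $\vartheta|x|^{2}\leq c^{2}/2$ for small
points. The function $t\mapsto(Ee^{tB}-1)/t$ is increasing. By (\ref{wts}), its
value at $c^{2}/2$ is at most $2b(e^{\eps}-1-\eps)/\eps^{2}\leq1+2\eps$.
Therefore, for a fixed small point $x$,
\[
E\exp(\vartheta Bxx^{\top})\preceq I+\vartheta(1+2\eps)xx^{\top}.
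\]
For independent copies $Q_{1},\dots,Q_{N}$ of a symmetric $k\times k$ random
matrix $Q$, the Golden--Thompson inequality gives
$E\,\mathrm{tr}\exp(\sum Q_{j})\leq k\Vert Ee^{Q}\Vert^{N}$ (Ahlswede and
Winter, 2002). Averaging over the Poisson number of small points and using
(\ref{var}), we find
\[
E\,\mathrm{tr}\exp\{\vartheta(I-W^{\circ})\}
\leq k\exp\{\vartheta(1+2\eps)(1-4\eps)\}\leq ke^{\vartheta(1-2\eps)}.
\]
By Markov's inequality, the conditional probability that
$W^{\circ}\nsucceq\eps I$ is at most $ke^{-\vartheta\eps}\leq ke^{-q}$.

\medskip\noindent\emph{The event $\mathcal{G}$.}
For the first $m_{0}$ observations put
$\zeta_{i}=(1,\Sigma_{1}^{-1/2}(X_{i}-\mu_{1}))\in\R^{k+1}$. If
\begin{equation}
\Big\Vert m_{0}^{-1}\sum_{i\leq m_{0}}\zeta_{i}\zeta_{i}^{\top}-I\Big\Vert
\leq\eps/2,\label{pilot}
\end{equation}
then $|d_{1}|\leq\eps/2$ and
$\Vert\Sigma_{1}^{-1/2}S_{1}\Sigma_{1}^{-1/2}-I\Vert\leq\eps/2+\eps^{2}/4$, so
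the conditions of $\mathcal{G}$ hold for $l=1$. Replace by zero each
standardized observation whose squared norm exceeds $rm$. This changes the sum
with probability at most $L(r)/r$. The modified vectors satisfy
$|\zeta_{i}|^{2}\leq3rm$ and
$\Vert E\zeta_{i}\zeta_{i}^{\top}-I\Vert\leq3r\leq\eps/4$.

The matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) states that
independent centred symmetric matrices $Q_{i}$ of order $k+1$, with
$\Vert Q_{i}\Vert\leq R$ and $\Vert\sum EQ_{i}^{2}\Vert\leq v$, satisfy
\[
\Pr\Big(\Big\Vert\sum Q_{i}\Big\Vert\geq t\Big)
\leq2(k+1)\exp\{-t^{2}/(2v+2Rt/3)\}.
\]
Take $R=3rm$, $v=3rmm_{0}(1+\eps/4)$ and $t=\eps m_{0}/4$. The ratio in the
exponent is at least $\eps^{3}/(98r)\geq q$. The second sample is treated in the
same way, so $\Pr(\mathcal{G}^{c})\leq2L(r)/r+4(k+1)e^{-q}$.

Inserting these estimates in (\ref{basic}) proves the first bound of the
theorem. If $\eps^{3}m\geq800Kk$, the stated choice of $q$ gives $rm\geq Kk$.
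Then $L(r)=0$, and (\ref{exp}) follows after enlarging $C$. Otherwise
(\ref{exp}) is trivial.

\subsection{Proof of Theorem \ref{Th3}\label{Ap4}}

We use the main theorem of Tikhomirov (2018) in the case of four moments. Let
$\zeta_{1},\dots,\zeta_{N}$ be independent copies of a centred vector $\zeta$ in
$\R^{d}$, $N\geq2d$, with identity covariance and
$E(u^{\top}\zeta)^{4}\leq K^{\prime}$ for all unit $u$. Then, with probability
at least $1-1/d$,
\[
\Big\Vert\frac{1}{N}\sum_{i}\zeta_{i}\zeta_{i}^{\top}-I\Big\Vert\leq
C(K^{\prime})\left\{\frac{\max_{i}|\zeta_{i}|^{2}}{N}
+\sqrt{\frac{d}{N}}\Big(1+\log^{4}\frac{N}{d}\Big)\right\}.
\]
Multiplying by independent random signs, we see that centring is unnecessary if
$E\zeta\zeta^{\top}=I$. Consequently the left side tends to zero in probability
whenever $K^{\prime}$ is fixed, $d=o(N)$ and $\max_{i}|\zeta_{i}|^{2}=o_{p}(N)$.
(Along subsequences with bounded $d$, use Chebyshev's inequality instead.)

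Fix $\eps$ and $q=2$. Then $r=\eps^{3}/1600$ is fixed, eventually $L(r)\leq r$,
and (\ref{basic}) holds. Its second and third terms tend to zero. The vector
$\zeta=(1,\xi_{1})$ has $E\zeta\zeta^{\top}=I$ and marginal fourth moments at
most $8(K+1)$. The condition on the maximum follows from the assumption on $L$.
Hence (\ref{pilot}) and its analogue for the second sample hold with probability
tending to one, and $\Pr(\mathcal{G}^{c})\rightarrow0$.

Since $B$ is bounded and $EB=b$, the same result applies to
$\zeta=(B/b)^{1/2}(1,\xi_{1})$, conditionally on $N_{1}$. Let $\xi^{(i)}$ be the
standardized observations of the first sample used in Step 2. As
$N_{1}/m^{\prime}\rightarrow1$ in probability, with probability tending to one
we have
\[
\frac{1}{m^{\prime}}\sum_{i\leq N_{1}}B_{i}(1,\xi^{(i)})(1,\xi^{(i)})^{\top}
\preceq(1+2\eps)I.
\]
Applying the linear map $(t,\xi)\mapsto\xi-td_{1}$ gives
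\[
\frac{1}{m^{\prime}}\sum_{i\leq N_{1}}B_{i}(\xi^{(i)}-d_{1})
(\xi^{(i)}-d_{1})^{\top}\preceq(1+2\eps)(I+d_{1}d_{1}^{\top}).
\]
The same holds for the second sample. On $\mathcal{G}$ these two inequalities,
with (\ref{form}) and (\ref{var}), imply
\[
I-W^{\circ}\preceq I-W\preceq(1+2\eps)\int xx^{\top}\Lambda(dx)\preceq(1-\eps)I.
\]
So the fourth term of (\ref{basic}) tends to zero.

Finally, on $\mathcal{G}$, (\ref{form}) gives
$\int(x^{\top}y)^{4}\Lambda(dx)\leq K_{m}|y|^{4}$ for every $y$, where
$K_{m}=16(K+1)/m^{\prime}$. Taking coordinate vectors for $y$ and using the
Cauchy--Schwarz inequality, we get $\int|x|^{4}\Lambda(dx)\leq k^{2}K_{m}$. Thus
$M_{2}(\Lambda^{\circ})\leq M_{2}(\Lambda)\leq kK_{m}\rightarrow0$, and
$\mathcal{E}\rightarrow0$. A diagonal argument allows $\eps\rightarrow0$.

\subsection{Proof of Theorem \ref{Th4}\label{Ap5}}

\noindent\emph{Sufficiency.}
On $\mathcal{S}_{K}$ and on $\mathcal{C}$ the standardized marginal fourth
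moments are uniformly bounded. On $\mathcal{S}_{K}$, a $1/2$-net of the sphere
gives $\Pr(|\xi_{l}|>t)\leq5^{k}e^{-t^{2}/(8K)}$. On $\mathcal{C}$, the theorem
of Paouris (2006) gives $\Pr(|\xi_{l}|>t)\leq e^{-t/C_{0}}$ for
$t\geq C_{0}\sqrt{k}$, with $C_{0}$ absolute. If $k=o(m)$, then in both cases
$L(r)\rightarrow0$ uniformly over the class, for every $r>0$. Theorem \ref{Th3}
applies to every sequence of pairs from the class, so
$\sup\mathcal{E}\rightarrow0$ for each fixed $\eps$. A diagonal argument gives
(\ref{eff}).

For $\mathcal{B}_{K}$, the condition $k\log k=o(m)$ implies that
$R=\{m/(k\log2k)\}^{1/2}\rightarrow\infty$. With $\eps^{3}=1/R$, the right side
of (\ref{exp}) is $CRk(2k)^{-R/(1600K)}$, which tends to zero.

\medskip\noindent\emph{Necessity in i).}
Normal populations belong to $\mathcal{S}_{K}$ and to $\mathcal{C}$. Suppose
that (\ref{eff}) holds for them and that $k\geq am$ along a subsequence, with
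$a>0$. We show that $\hV$ would then estimate $\Sigma_{1}$ more accurately than
is possible.

For large $k$, at least half of the symmetric $k\times k$ sign matrices have
norm at most $3\sqrt{k}$ (F\"{u}redi and Koml\'{o}s, 1981). By Hoeffding's
inequality, a fraction at most $e^{-k^{2}/16}$ of all of them differ from a
given one in less than a quarter of the free entries. Greedy selection and
division by $3\sqrt{k}$ give a set $\mathcal{Q}$ of at least
$\frac{1}{2}e^{k^{2}/16}$ symmetric matrices with $\Vert Q\Vert\leq1$ and
$\Vert Q-Q^{\prime}\Vert_{\HS}^{2}\geq k/18$ for $Q\neq Q^{\prime}$.

Let $Q$ be uniform on $\mathcal{Q}$ and let $\mu_{1},\mu_{2}$ be $\Nor(0,I)$,
all independent. Put $\Sigma_{1}=I+\rho Q$ and $\Sigma_{2}=I$, where
$\rho^{2}=\min(1/4,a/32)$. The Kullback--Leibler divergence of the law of the
first sample from the one with $Q=0$ is at most $m\rho^{2}k/2\leq k^{2}/64$. By
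Fano's inequality, no rule identifies $Q$ with probability greater than
$1/4+o(1)$, even if the means are revealed.

Given $Q$, the data and any auxiliary randomization, $\delta$ is normal with
covariance
\[
(m\Sigma_{1}^{-1}+I)^{-1}+\frac{I}{n+1}\succeq\frac{m}{m+2}\,\Omega.
\]
Among sets of a given volume, a normal law gives the greatest mass to a level
set of its density. Let $\Gamma=(\det\hV/\det\Omega)^{1/k}$. The conditional
probability of the event $|\hV^{-1/2}(\hd-\delta)|^{2}\leq k+k^{3/4}$ is
therefore at most the distribution function of $\chi_{k}^{2}$ at
$(1+2/m)(k+k^{3/4})\Gamma$. By (\ref{eff}), the unconditional probability of
this event tends to one. Hence $\Gamma\geq1-o_{p}(1)$.

With probability tending to one, the eigenvalues $t_{i}$ of
$\Omega^{-1/2}\hV\Omega^{-1/2}$ lie in $[0,1+\eta_{m}]$, where we may take
$0\leq\eta_{m}\leq1$. Then $(t_{i}-1)^{2}\leq1-t_{i}+2\eta_{m}$. The arithmetic
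mean of the $t_{i}$ is at least $\Gamma$, so $\sum_{i}(t_{i}-1)^{2}=o_{p}(k)$.
Since $\Vert m\Omega\Vert\leq3$, it follows that
\[
\big\Vert m\hV-(1+m/n)I-\rho Q\big\Vert_{\HS}^{2}=o_{p}(k).
\]
The minimum distance rule thus identifies $Q$ with probability tending to one,
which is a contradiction.

\medskip\noindent\emph{Necessity in ii).}
Suppose that (\ref{eff}) holds on $\mathcal{B}_{4}$ and that $k\log k\geq am$
along a subsequence, where we may take $0<a\leq1/8$. We exhibit a selection
problem that can be solved from the normal observation but not from the samples.
The reason is that the lower tail of a count is lighter than the normal tail.

For large $m$ we have $k_{0}=\lfloor am/\log m\rfloor\leq k$. Put $p=1/(2k_{0})$
and $\nu=mp$. Then $\nu\rightarrow\infty$ and $(\log k_{0})/\nu\rightarrow2a$.
Let $u_{0}=2\sqrt{a}<1$, so that $u_{0}^{2}/2=2a$. The function
$\psi(u)=u+(1-u)\log(1-u)$ exceeds $u^{2}/2$ on $(0,1)$. We can therefore fix
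$0<u_{1}<u_{2}<u_{0}$ with $\psi(u_{1})>2a$, and then fix
$0<\omega<\min(1/2,u_{1},u_{0}-u_{2})$ so small that
\begin{equation}
(1-\omega)\,\psi\left(\frac{u_{1}-\omega}{1-\omega}\right)>2a.\label{chern}
\end{equation}

For $J\subset\{1,\dots,k_{0}\}$ put $p_{j}=(1-\omega)p$ if $j\in J$, and
$p_{j}=p$ otherwise. Put $p_{0}(J)=1-\sum_{j\geq1}p_{j}\geq1/2$. Under $F_{J}$,
the first $k_{0}$ coordinates form the $j$th unit vector with probability
$p_{j}$ and the zero vector with probability $p_{0}(J)$. The other coordinates
are independent random signs, independent of the first $k_{0}$. Then
$|\xi_{1}|^{2}\leq4k_{0}+(k-k_{0})\leq4k$. Let $G$ be the law of a vector of $k$
independent random signs divided by $m$. Every pair $(F_{J},G)$ belongs to
$\mathcal{B}_{4}$. Let $J$ be random, containing each index independently with
probability $\varpi=e^{-\omega u_{2}\nu}$. The problem is to name one element of
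$J$.

The leading $k_{0}\times k_{0}$ block of $m^{2}\Omega$ is at most $(\nu+1)I$.
Put $v=(1+\eta_{m})(\nu+1)$, so that $v/\nu\rightarrow1$. To the first $k_{0}$
coordinates of $-m\hd$ add a centred normal vector whose covariance is $vI$
minus the leading block of $m^{2}\hV$, whenever this is positive semidefinite.
By (\ref{eff}), uniformly in $J$, the result is within $o(1)$ in total variation
of a vector with independent coordinates $y_{j}\sim\Nor(mp_{j},v)$. Since
\[
2a-\omega u_{2}-(u_{0}-\omega)^{2}/2=\omega(u_{0}-u_{2}-\omega/2)>0,
\]
there is $u>u_{0}$ with $2a-\omega u_{2}-(u-\omega)^{2}/2>0$. The number of
indices $j\notin J$ with $y_{j}<(1-u)\nu$ has mean
$\exp\{\nu(2a-u^{2}/2+o(1))\}$, which tends to zero. The number of indices
$j\in J$ with this property is binomial, with mean
\[
\exp\{\nu(2a-\omega u_{2}-(u-\omega)^{2}/2+o(1))\}\longrightarrow\infty.
\]
So the index $\widehat{\jmath}$ of the smallest coordinate, which is a
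randomized function of the samples, satisfies
$\Pr(\widehat{\jmath}\in J)\rightarrow1$.

On the other hand, let $C_{0},C_{1},\dots,C_{k_{0}}$ now denote the category
counts in the first sample, and let $\mathcal{A}_{J}$ be the event
\[
\min_{j\geq1}C_{j}\geq(1-u_{1})\nu,\qquad C_{0}\leq mp_{0}(J)+m^{2/3}.
\]
Write $P_{J}$ for the law of the data given $J$. The Chernoff bound,
(\ref{chern}) and Chebyshev's inequality give
$P_{J}(\mathcal{A}_{J})\rightarrow1$ uniformly in $J$. On $\mathcal{A}_{J}$, for
$j\in J$,
\[
\frac{dP_{J}}{dP_{J\setminus\{j\}}}=(1-\omega)^{C_{j}}
\left(1+\frac{\omega p}{p_{0}(J\setminus\{j\})}\right)^{C_{0}}
\leq\exp\{\omega u_{1}\nu+o(\nu)\},
\]
uniformly in $J$ and $j$. The prior probabilities satisfy
$\Pi(J)=\Pi(J\setminus\{j\})\,\varpi/(1-\varpi)$. Therefore
\[
\Pr(\widehat{\jmath}\in J)\leq o(1)+\frac{\varpi}{1-\varpi}\,
e^{\omega u_{1}\nu+o(\nu)}\sum_{J^{\prime}}\Pi(J^{\prime})
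\sum_{j\notin J^{\prime}}P_{J^{\prime}}(\widehat{\jmath}=j).
\]
The double sum is at most one, and $u_{1}<u_{2}$. Hence
$\Pr(\widehat{\jmath}\in J)\rightarrow0$. This contradiction completes the
proof.

\end{document}
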